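# Global Convergence of Softmax Policy Gradient with Linear Function Approximation: The Case of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient with linear function approximation (Lin-SPG) is known to solve multi-armed bandits with any constant learning rate, provided the features satisfy a family of pairwise inequalities. We extend this guarantee to finite discounted Markov decision processes (MDPs) in which all states share one parameter vector. We first show that imposing the bandit conditions in every state is insufficient, even in a linear MDP. We then give feature conditions under which unregularized, single-sample Lin-SPG converges almost surely to the optimal policy, for every initialization and every constant learning rate. For bandits, these conditions are strictly weaker than the known ones. For almost every feature map, we also obtain a necessary and sufficient condition for convergence under all action masks. Finally, we prove that the last iterate has suboptimality $t^{-1+o(1)}$, and we determine the exact constant in the $\ln(T)/T$ rate of the average suboptimality.

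**Keywords:** Softmax Policy Gradient, Linear Function Approximation, Markov Decision Processes, Global Convergence, Maximum Margin

## 1 Introduction

Policy gradient (PG) methods are usually run with sampled gradients and with parameters shared between states. Their convergence theory is most complete in the tabular case, where nothing is shared. There, softmax PG converges globally with exact gradients (Agarwal et al., 2021). With sampled gradients, it solves bandits for small learning rates (Mei et al., 2023b) and for arbitrary ones (Mei et al., 2024). Robertson et al. (2025) extended the latter result to finite-horizon tabular MDPs. Baudry et al. (2025) and Lattimore (2026) give regret bounds for tabular bandits.

With linear features, convergence depends on their geometry. Building on Mei et al. (2023a), Lin et al. (2025) found conditions under which Lin-SPG solves a bandit almost surely with any constant learning rate. They left the extension to MDPs open. Chen et al. (2026) analyze log-linear policies in MDPs, but for the exact gradient flow of an entropy-regularized objective under realizability. They also note that it is unclear how the bandit conditions carry over.

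MDPs add two obstacles. An update made for one state changes the policy in the others, and the ranking of the actions changes with the policy. We therefore ask:

> *Which shared features make stochastic Lin-SPG converge to the optimal policy of an MDP?*

**Contribution 1:** In Section 3, we give a max-margin criterion under which a suboptimal policy traps Lin-SPG. Such traps occur in a linear MDP that satisfies the bandit conditions in every state.

**Contribution 2:** In Section 4, we prove almost-sure global convergence in MDPs for every constant learning rate. The theorem contains the almost-sure convergence theorems of Lin et al. (2025) and is strictly stronger even for three arms. It also covers MDPs with arbitrarily many states and only two parameters.

**Contribution 3:** In Section 5, we characterize, up to a null set, the feature maps for which convergence survives every removal of actions.

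**Contribution 4:** In Section 6, we sharpen the known $O(\ln(T)/T)$ bound on the average suboptimality to an asymptotic equality, and we add a last-iterate rate.

## 2 Problem Formulation

We consider an MDP with a finite state set $\mathcal S$, finite action sets $\mathcal A_s$, and discount factor $\gamma\in[0,1)$. Let $K=\max_s|\mathcal A_s|\ge2$. Rewards are random and lie in $[-R_{\max},R_{\max}]$. The initial distribution $\rho$ has full support.

We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. The normalized discounted occupancy measure is $d^\pi\ge(1-\gamma)\rho$, and the objective is $J(\pi)=(1-\gamma)V^\pi(\rho)$. The performance difference identity (Kakade and Langford, 2002) states that
$$J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$

**Assumption 1 (No Ties).** For every deterministic policy $\sigma$ and every $a\ne\sigma(s)$, we have $A^\sigma(s,a)\ne0$.

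For a bandit, this says that the mean rewards are distinct. In general, it holds for almost every mean reward vector. By (1), it makes the optimal policy $\sigma^\star$ unique. We impose it throughout.

Given features $\phi(s,a)\in\mathbb R^d$, let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$ and $\pi_t=\pi_{\theta_t}$. We use the random-horizon estimator of Zhang et al. (2020).

> **Algorithm 1: Lin-SPG for MDPs.** Given $\theta_0\in\mathbb R^d$ and $\eta>0$, repeat for $t=0,1,\dots$:
>
> 1. Sample $s_t\sim d^{\pi_t}$ and $a_t\sim\pi_t(\cdot|s_t)$.
> 2. Independently sample $H\ge0$ with $\mathbb P(H\ge h)=\gamma^{h/2}$. Follow $\pi_t$ from $(s_t,a_t)$, observe rewards $R_0,\dots,R_H$, and set $\hat Q_t=\sum_{h\le H}\gamma^{h/2}R_h$.
> 3. Set $\theta_{t+1}=\theta_t+\eta\,\hat Q_t\big(\phi(s_t,a_t)-\sum_b\pi_t(b|s_t)\phi(s_t,b)\big)$.

The estimate $\hat Q_t$ is bounded and has conditional mean $Q^{\pi_t}(s_t,a_t)$. With one state and $\gamma=0$, this is the stochastic algorithm of Lin et al. (2025).

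**Notation.** Fix a deterministic policy $\sigma$, and let $I=\{(s,a):a\ne\sigma(s)\}$. Split $I$ into the *better* pairs $B=\{A^\sigma>0\}$ and the *worse* pairs $W=\{A^\sigma<0\}$. Thus $B=\emptyset$ exactly when $\sigma=\sigma^\star$. For $l=(s,a)\in I$ and $G\subseteq I$, define
$$v_l=\phi(s,\sigma(s))-\phi(s,a),\qquad m_l(\theta)=\langle\theta,v_l\rangle,\qquad m_G=\min_{l\in G}m_l,\qquad m=m_I,$$
with $m_\emptyset=\infty$. We call $m_l$ a *margin*. The pairs of $G$ that attain $m_G(\theta)$ form the set $N_G(\theta)$.

We say that $\theta$ *represents* $\sigma$ if $m(\theta)>0$, and that $\sigma$ is *representable* if such a $\theta$ exists. Note that $\pi_t\to\sigma$ if and only if $m(\theta_t)\to\infty$.

When its constraints are feasible, the *max-margin vector* of $G$ is
$$u_G=\arg\min\{\|u\|:\ \langle u,v_l\rangle\ge1\text{ for all }l\in G\}.$$
By the KKT conditions, a feasible $u$ equals $u_G$ if and only if
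$$u=\sum_{l\in G}\alpha_lv_l,\quad\text{where }\alpha_l\ge0\text{ and }\alpha_l=0\text{ unless }\langle u,v_l\rangle=1.\tag{2}$$
In that case $\sum_l\alpha_l=\|u_G\|^2$.

A *mask* restricts each $\mathcal A_s$ to a nonempty subset. We write $\mathcal M_\theta$ for the masked MDP with action sets $\arg\max_a\langle\theta,\phi(s,a)\rangle$.

## 3 Limitations of State-by-State Feature Conditions

For a bandit with mean rewards $r(1)>\dots>r(K)$, Lin et al. (2025) require that, whenever $i<j$ and $i<k$,
$$\langle\phi_i-\phi_j,\phi_1-\phi_k\rangle\ge0,\quad\text{strictly if }i=1\text{ or }j=k.\tag{3}$$
A natural attempt is to impose (3) in every state. The next result shows why this fails.

**Proposition 1 (Traps).** *Let $\sigma$ be a deterministic policy such that $W\neq\emptyset$, $u_W$ exists, and $\langle u_W,v_i\rangle>1$ for all $i\in B$. For every $\eta>0$ and $\delta>0$, there is a nonempty open set of initializations from which $\pi_t\to\sigma$ with probability at least $1-\delta$.*

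Appendix B contains the proof. Intuitively, suppressing the worse pairs moves $\theta_t$ along $u_W$, which suppresses the better pairs even faster.

**Example 1.** Take three states, actions $\{0,1\}$, and uniformly random transitions. Let $\phi(s,0)=0$ and
$$\phi(1,1)=\tfrac15(3,4,0),\qquad\phi(2,1)=\tfrac15(3,-4,0),\qquad\phi(3,1)=\tfrac15(4,0,3).$$
The rewards are $r(s,a)=\langle(5,0,-10),\phi(s,a)\rangle$, so $r(\cdot,1)=(3,3,-2)$. Appending a constant feature makes this a linear MDP without changing the algorithm.

Condition (3) holds in each state, since there are only two actions and their features differ. However, the suboptimal policy $\sigma\equiv1$ has $u_W=(5/3,0,0)$, and its only better pair $i$ has $\langle u_W,v_i\rangle=4/3$. By Proposition 1, it is a trap for every learning rate.

## 4 Global Convergence for Arbitrary Learning Rates

### 4.1 Feature Conditions

We state two conditions at a given parameter $\theta$. The first asks that ties among the largest logits can be resolved optimally.

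**Assumption 2 (Representability at $\theta$).** The optimal policy of $\mathcal M_\theta$ is representable in the original MDP.

The second asks that suppressing the nearest worse pairs lets the nearest better pairs catch up.

**Assumption 3 (Margin Condition at $\theta$).** If $\theta$ represents a suboptimal policy and $G=N_I(\theta)\cap W$ is nonempty, then
$$\langle u_G,v_i\rangle<1\qquad\text{for all }i\in N_B(\theta).$$

As $\theta$ varies, these assumptions produce only finitely many distinct requirements. They can also be waived at actions that are eliminated by the mechanism behind (3). We now define such actions.

Fix $(s,k)$ with $k\ne\sigma^\star(s)$, and put $y=\phi(s,\sigma^\star(s))-\phi(s,k)$. A *couple* $\{a,b\}$ consists of two distinct actions at a common state $s'$. Relative to $(s,k)$, it is

- *neutral* if $\langle y,\phi(s',a)-\phi(s',b)\rangle=0$;
- *favorable* if $\langle y,\phi(s',a)-\phi(s',b)\rangle\,(Q^\pi(s',a)-Q^\pi(s',b))>0$ for every policy $\pi$;
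- *adverse* otherwise.

**Definition (Prunable Set).** A set $\mathcal P$ of pairs $(s,k)$ with $k\neq\sigma^\star(s)$ is *prunable* if it can be listed so that the following hold relative to each entry $(s,k)$:

- **(P1)** The couple $\{a,k\}$ at $s$ is favorable for every $a\ne k$ such that $(s,a)$ is not listed earlier.
- **(P2)** Every adverse couple, at any state $s'$, has the form $\{a,b\}$ where $(s',b)$ is listed earlier and $\{a,\sigma^\star(s')\}$ is favorable.

The empty set is always prunable.

### 4.2 Guarantee of Global Convergence

**Theorem 2.** *Let $\mathcal P$ be prunable. Suppose that Assumptions 2 and 3 hold at every $\theta$ for which $\mathcal M_\theta$ contains no pair of $\mathcal P$. Then, for every $\theta_0$ and every $\eta>0$, Algorithm 1 satisfies $\pi_t\to\sigma^\star$ almost surely.*

*Proof sketch.* On each sample path, consider the best representable policy $\sigma$ whose actions keep returning, simultaneously, to non-negligible probability. By Assumption 2, its better pairs must be negligible at these returns. A perceptron-type argument then shows that the iterates come very close to $\sigma$ infinitely often.

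Near $\sigma$, we rescale time and pass to a fluid limit, as in the stability theory of queueing networks (Dai, 1995). If $\sigma$ is suboptimal, Assumption 3 makes $m_B-\chi m$ decrease for some $\chi<1$. This forces a better pair to become non-negligible, contradicting the choice of $\sigma$. Hence $\sigma=\sigma^\star$, and each close approach leads to convergence with probability at least $1/2$. Appendix C gives the full argument. ∎

**Remark.** Theorem 2 contains the arbitrary-learning-rate theorem of Lin et al. (2025, Section 6.1). Under (3), list the arms as $K,K-1,\dots,2$. For the entry $k$, (P1) is the case $j=k$ of (3). An adverse couple $a<b$ must have $k\le a$. Thus $b$ is listed earlier, and $\{1,a\}$ is favorable by the case $i=1$. This proves (P2). The only parameters left to check represent arm 1, and both assumptions are trivial there.

### 4.3 Examples

The following examples use $\mathcal P=\emptyset$. Call the features *sign-preserving* if they are distinct within each state and, for every representable $\sigma$, some $w$ satisfies $\langle w,v_l\rangle>0$ on $W$ and $\langle w,v_l\rangle<0$ on $B$.

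Linear realizability of all $Q^\pi$ implies this property, as does reward-order preservation in a bandit. It is a form of the closure under policy improvement studied by Bhandari and Russo (2024).

**Proposition 3.** *Sign-preserving features satisfy Assumption 2 at every $\theta$. They also satisfy Assumption 3 at every $\theta$ in each of the following cases.*

- *(a) The states are partitioned into classes $c(s)$, each with a common action set, and $\phi(s,a)=e_{c(s),a}$. This includes tabular features.*
- *(b) We have $d=2$ and $K=2$, and the two features of each two-action state differ by a unit vector.*
- *(c) The MDP is a three-armed bandit with $\langle\phi_2-\phi_3,\phi_1-\phi_3\rangle>0$.*

For case (c), Lin et al. (2025, Section 4.1) prove convergence with exact gradients and a small learning rate. The features $\phi_1=(1,0)$, $\phi_2=(2,1)$, $\phi_3=0$ fall under (c), with $w=(2,-3)$, but violate (3). Theorem 2 is therefore strictly stronger than their stochastic theorem even for bandits.

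**Example 2 (Optimal Stopping).** Offers $x$ are drawn independently from a finite set of positive numbers. Accepting pays $x$ and leads to a terminal state with one action and no reward. Rejecting pays nothing and brings a new offer. Let $\phi(x,\text{accept})=(1,x)/\sqrt{1+x^2}$, and let all other features vanish.

Here $Q^\sigma(x,\text{accept})-Q^\sigma(x,\text{reject})=x-c_\sigma$, where the continuation value $c_\sigma$ is either zero or strictly increasing in $\gamma$. Hence Assumption 1 holds for all but finitely many $\gamma$, and $w=(-c_\sigma,1)$ gives sign preservation. By case (b), Lin-SPG solves this problem with two parameters and any learning rate, however many states there are.

## 5 Necessity of the Feature Conditions

The threshold $1$ appears in both Proposition 1 and Assumption 3. The two results match if convergence is required to persist when actions become unavailable.

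**Theorem 4.** *Consider the following condition:*

> **(M)** *For every deterministic $\sigma$ and every nonempty $G\subseteq W$, the vector $u_G$ exists and $\langle u_G,v_i\rangle<1$ for all $i\in B$.*

1. *If (M) holds, then for every mask, initialization and $\eta>0$, Lin-SPG converges almost surely to the optimal policy of the masked MDP.*
2. *If this convergence holds for some $\eta>0$ and all masks and initializations, then (M) holds with $\le$ in place of $<$.*

*For each MDP, the strict and weak forms of (M) agree for Lebesgue-almost every feature map. For these maps, (M) is necessary and sufficient.*

*Proof sketch.* Condition (M) implies Assumptions 2 and 3 under every mask. Conversely, a strict violation becomes a trap once all unrelated actions are masked. See Appendix D. ∎

## 6 Rate of Convergence

The next theorem needs no feature condition beyond convergence itself. Let $u^\star$ be the vector $u_I$ of the optimal policy, and let $\Delta_t=J(\sigma^\star)-J(\pi_t)$.

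**Theorem 5.** *For every $\eta>0$, almost surely on the event $\{\pi_t\to\sigma^\star\}$,*
$$\frac{\theta_t}{\ln t}\to u^\star,\qquad\Delta_t=t^{-1+o(1)},\qquad\frac1T\sum_{t<T}\Delta_t=(1+o(1))\,\frac{\|u^\star\|^2}{\eta}\,\frac{\ln T}{T}.$$

*Proof sketch.* On the clock $\eta\sum_{k<t}\Delta_k$, every fluid limit of $\theta_t$ has displacement $u^\star/\|u^\star\|^2$ per unit time. The gap thus decays exponentially on this clock, and solving for the clock gives all three claims. See Appendix E. ∎

For bandits, Lin et al. (2025, Section 6.2) prove an $O(\ln(T)/T)$ upper bound with an unspecified constant. Theorem 5 shows that this order is exact. The constant is deterministic and depends on the rewards and transitions only through $\sigma^\star$. The first limit parallels the implicit bias of gradient descent on separable data (Soudry et al., 2018).

## 7 Conclusions and Future Work

We have shown that Lin-SPG solves discounted MDPs with shared features and any constant learning rate under explicit geometric conditions, and we have identified its asymptotic rate.

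Our guarantees are asymptotic. They also require a full-support initial distribution and the absence of ties. For a single unmasked MDP, a gap remains between Theorem 2 and Proposition 1. Closing this gap and proving finite-time bounds are natural next steps.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- E. Amaldi, R. Hauser. Boundedness theorems for the relaxation method. *Math. Oper. Res.*, 2005.
- D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.
- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Oper. Res.*, 2024.
- H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
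- Z. Chen, D. Šiška, Ł. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
- J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Ann. Appl. Probab.*, 1995.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.
- J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023a.
- J. Mei et al. Stochastic gradient succeeds for bandits. *ICML*, 2023b.
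- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 2020.

# Appendix

## A Technical Tools

The iterates form a time-homogeneous Markov chain. We write $\mathbb P_\theta$ for its law when started at $\theta$, and $\mathbb E_t$ for expectation given the history $\mathcal F_t$ up to $\theta_t$. The letters $c$ and $C$ denote positive constants that may change from line to line.

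Let $\mathcal V$ be the finite set of differences $\phi(s,a)-\phi(s,b)$, and let $D=\max_{v\in\mathcal V}\|v\|$. The increment $\xi_t=\theta_{t+1}-\theta_t$ has norm at most a constant $\xi_{\max}$. With $\pi=\pi_t$, its mean is
$$\begin{aligned}\mathbb E_t\xi_t&=\eta\sum_sd^\pi(s)\sum_a\pi(a|s)A^\pi(s,a)\phi(s,a)\\&=\eta\sum_sd^\pi(s)\sum_{\{a,b\}}\pi(a|s)\pi(b|s)\big(Q^\pi(s,a)-Q^\pi(s,b)\big)\big(\phi(s,a)-\phi(s,b)\big).\end{aligned}\tag{4}$$
The cumulative noise is the martingale $S_t=\sum_{k<t}(\xi_k-\mathbb E_k\xi_k)$.

We use two standard facts (Williams, 1991, Chapters 12 and 14).

- **(F1)** Let $Y$ be a martingale with bounded increments and predictable quadratic variation $\langle Y\rangle$. Almost surely, $Y_t$ converges if $\langle Y\rangle_\infty<\infty$, and $Y_t=o(\langle Y\rangle_t)$ otherwise.
- **(F2)** For every $E\in\mathcal F_\infty$, almost surely $\mathbb P(E|\mathcal F_t)\to\mathbf 1_E$.

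Applying (F2) to the events $\{\theta_t\in\mathcal Y\text{ for some }t\ge n\}$ gives a third fact.

- **(F3)** If $\inf_{\theta\in\mathcal X}\mathbb P_\theta(\theta_t\in\mathcal Y\text{ for some }t\ge0)>0$, then almost every path that visits $\mathcal X$ infinitely often also visits $\mathcal Y$ infinitely often.

### A.1 Dynamics Near a Deterministic Policy

In the rest of Appendix A, $\sigma$ is a fixed representable policy. For $l=(s,a)\in I$, let $\epsilon_l=1$ if $l\in W$ and $\epsilon_l=-1$ if $l\in B$. Define
$$g_l(\theta)=\eta\,d^\sigma(s)\,|A^\sigma(s,a)|\,e^{-m_l(\theta)},\qquad g=\sum_lg_l,\qquad f=\sum_l\epsilon_lg_lv_l.$$
Then $ce^{-m}\le g\le Ce^{-m}$.

**Lemma 6.** *With all functions evaluated at $\theta_t$,*
$$\|\mathbb E_t\xi_t-f\|\le Cg^2,\qquad\mathbb E_t\|\xi_t\|\le Cg,\qquad\Big|\eta\big(J(\sigma)-J(\pi_t)\big)-\sum_l\epsilon_lg_l\Big|\le Cg^2.$$
*Moreover, $\sum_tg(\theta_t)=\infty$ almost surely.*

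*Proof.* Write $\pi=\pi_t$. For $l=(s,a)\in I$, we have $\pi(a|s)=\pi(\sigma(s)|s)e^{-m_l}$. Hence $\|\pi-\sigma\|\le Cg$. Since advantages have mean zero, (4) gives
$$\mathbb E_t\xi_t=-\eta\sum_{l=(s,a)\in I}d^\pi(s)\,\pi(\sigma(s)|s)\,A^\pi(s,a)\,e^{-m_l}v_l.$$
The functions $d^\pi$ and $A^\pi$ are Lipschitz in $\pi$, which proves the first bound. The third follows in the same way from (1). The second holds because $\hat Q_t$ is bounded and
$$\sum_{a,b}\pi(a|s)\pi(b|s)\|\phi(s,a)-\phi(s,b)\|\le2D\big(1-\pi(\sigma(s)|s)\big).$$

On the event $\sum_tg(\theta_t)<\infty$, the second bound and (F1) imply that $\theta_t$ converges almost surely. Then $g(\theta_t)$ has a positive limit, so this event is null. ∎

### A.2 Fluid Limits

Consider a sequence of deterministic paths $(\theta^n_t)_{0\le t\le T_n}$, and put $\ell_n=\sum_{t<T_n}g(\theta^n_t)$. Call the sequence *admissible* if $\ell_n\to\infty$ and
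$$\max_{t<T_n}g(\theta_t^n)=o(\ell_n),\qquad\max_{t\le T_n}\Big\|\theta^n_t-\theta^n_0-\sum_{k<t}f(\theta^n_k)\Big\|=o(\ell_n).$$
For $\tau\in[0,1]$, let $\theta^n(\tau)=\theta^n_t$, where $t\le T_n$ is the largest index with $\sum_{k<t}g(\theta^n_k)\le\tau\ell_n$.

**Lemma 7.** *Every admissible sequence has a subsequence along which the following hold for each nonempty $G\in\{I,B\}$.*

1. *The functions $(\theta^n(\tau)-\theta^n_0)/\ell_n$ and $(m_G(\theta^n(\tau))-m_G(\theta^n_0))/\ell_n$ converge uniformly to Lipschitz functions $y(\tau)$ and $\mu_G(\tau)$.*
2. *For $l\in G$, the ratio $(m_l-m_G)(\theta^n(\tau))/\ell_n$ converges in $[0,\infty]$. Let $\bar N_G(\tau)$ be the nonempty set of $l\in G$ for which the limit is zero.*
3. *For almost every $\tau$, there is a probability vector $q$ supported on $\bar N_I(\tau)$ such that*
$$y'(\tau)=\sum_lq_l\epsilon_lv_l,\qquad\langle y'(\tau),v_l\rangle=\mu_G'(\tau)\quad\text{for all }l\in\bar N_G(\tau).\tag{5}$$

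*Proof.* Define $\beta^n_l(\tau)=\int_0^\tau(g_l/g)(\theta^n(z))\,dz$. These functions are nondecreasing and 1-Lipschitz, and their sum over $l$ is $\tau$. Pass to a subsequence along which they converge uniformly to functions $\beta_l$. Admissibility then gives $y=\sum_l\beta_l\epsilon_lv_l$.

Along a further subsequence, the initial offsets $(m_l-m_G)(\theta_0^n)/\ell_n$ converge to limits $o^G_l\in[0,\infty]$ with $\min_{l\in G} o^G_l=0$. Claims 1 and 2 follow with
$$\mu_G(\tau)=\min_{l\in G}\big(o^G_l+\langle y(\tau),v_l\rangle\big),$$
and $\bar N_G(\tau)$ is the set of minimizers.

Let $\tau\in(0,1)$ be a point where all $\beta_l$ and $\mu_G$ are differentiable, and put $q_l=\beta_l'(\tau)$. If $l\notin\bar N_I(\tau)$, then $g_l/g\le Ce^{-c\ell_n}$ on a fixed neighborhood of $\tau$ for all large $n$. Hence $q_l=0$. If $l\in\bar N_G(\tau)$, the nonnegative function $o^G_l+\langle y,v_l\rangle-\mu_G$ vanishes at $\tau$, so its derivative there is zero. ∎

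Write $\mu=\mu_I$, $q_W=\sum_{l\in W}q_l$ and $q_B=1-q_W$. Then (5) yields
$$\|y'\|^2=\mu'\,(q_W-q_B).\tag{6}$$
If $\bar N_I(\tau)\subseteq W$, then $q_W=1$ and $\langle u_W,y'\rangle\ge1$. In that case,
$$\mu'=\|y'\|^2\qquad\text{and}\qquad\|y'\|\ge1/\|u_W\|.\tag{7}$$

### A.3 Drift over a Window

Let $L$ be large, and start from a point $\theta_0$ with $m(\theta_0)\ge L^2$. A *window* ends at the first time $T$ at which
$$\sum_{t<T}g(\theta_t)\ge L\qquad\text{or}\qquad\|S_T\|\ge L^{2/3}.$$
By Lemma 6, $T$ is almost surely finite, and $\|\theta_t-\theta_0\|\le CL$ for all $t\le T$. Hence $g\le Ce^{-L^2+CL}\le1$ throughout the window.

Call the window *good* if $\|S_T\|<L^{2/3}$. Optional stopping gives $\mathbb E\|S_T\|^2\le C(L+1)$, so the window is good with probability at least $1-CL^{-1/3}$. By Lemma 6, any sequence of good windows with $L_n\to\infty$ is admissible, and $\ell_n/L_n\to1$.

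For a function $h$, write $\delta h=h(\theta_T)-h(\theta_0)$.

**Lemma 8.**

- *(i) Suppose $W\ne\emptyset$, and let $h(\theta)=m(\theta)-\lambda\|\theta\|$ with $0\le\lambda<1/\|u_W\|$. For all large $L$, we have $\mathbb E\,\delta h\ge1$ whenever $m(\theta_0)\ge L^2$ and $(m_B-m)(\theta_0)\ge L^2$.*
- *(ii) Suppose that $\sigma$ is suboptimal and that Assumption 3 holds at every $\theta$ representing $\sigma$. There is $\chi\in(0,1)$ such that, for all large $L$, the function $F=m_B-\chi m$ satisfies $\mathbb E\,\delta F\le-1$ whenever $m(\theta_0)\ge L^2$.*

*Proof.* In (ii), choose $\chi\in(0,1)$ larger than the finitely many numbers $\langle u_G,v_i\rangle$ occurring in Assumption 3, and put $h=-F$.

In both parts $h$ is Lipschitz, so windows that are not good contribute $O(L^{2/3})$ to $\mathbb E\,\delta h$. It suffices to find $\kappa>0$ such that, for all large $L$, every good window satisfying the hypotheses has $\delta h\ge\kappa L$.

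If no such $\kappa$ exists, there are such windows with $L_n\to\infty$ and $\limsup\delta h/L_n\le0$. Apply Lemma 7 to them. We derive a contradiction in each part.

**Part (i).** Margins change by $O(L_n)$ during a window, so $\bar N_I(\tau)\subseteq W$ for all $\tau$. By (7),
$$\liminf_n\frac{\delta h}{L_n}\ge\int_0^1\big(\|y'\|^2-\lambda\|y'\|\big)\,d\tau>0.$$

**Part (ii).** Here $\delta F/L_n\to\int_0^1(\mu_B'-\chi\mu')\,d\tau$. We show that the integrand is negative at every $\tau$ where (5) holds. Fix such a $\tau$, and put $p=y'(\tau)$.

We first realize the limiting sets by an actual parameter. Let $U$ be the span of the differences $v_l-v_{l'}$, where $l,l'$ both lie in $\bar N_I(\tau)$ or both lie in $\bar N_B(\tau)$. The inner products of $\theta^n(\tau)$ with these differences are $o(L_n)$, so its projection onto $U$ is $o(L_n)$. Subtract this projection. For large $n$, the result $\vartheta$ satisfies
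$$m(\vartheta)>0,\qquad N_I(\vartheta)=\bar N_I(\tau),\qquad N_B(\vartheta)=\bar N_B(\tau).$$
Let $G=\bar N_I(\tau)\cap W$. If $G$ is nonempty, Assumption 3 at $\vartheta$ gives
$$\langle u_G,v_i\rangle<\chi\qquad\text{for all }i\in\bar N_B(\tau).\tag{8}$$

*Case A: $\bar N_I(\tau)\subseteq W$.* By (7), $\mu'>0$. By (5) and (2), $p/\mu'=u_G$. For any $i\in\bar N_B(\tau)$, we obtain
$$\mu_B'=\langle p,v_i\rangle=\mu'\langle u_G,v_i\rangle<\chi\mu'.$$

*Case B: $\bar N_I(\tau)$ meets $B$.* Then $\bar N_B(\tau)=\bar N_I(\tau)\cap B$ and $\mu_B'=\mu'$. It therefore suffices to prove $\mu'<0$.

If $G=\emptyset$, then $-p$ is a convex combination of the $v_l$. It is nonzero because $\sigma$ is representable, and (6) gives $\mu'=-\|p\|^2<0$.

Now let $G\ne\emptyset$, write $u=u_G$, and suppose that $\mu'\ge0$. Expanding $u$ by (2) gives $\langle p,u\rangle=\mu'\|u\|^2$. Expanding $p$ by (5) and using (8) gives
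$$\langle p,u\rangle\ge q_W-\chi q_B.\tag{9}$$
Together with (6), these imply
$$\|p-\mu'u\|^2=\|p\|^2-\mu'\langle p,u\rangle\le-\mu'(1-\chi)q_B\le0.$$
Thus $p=\mu'u$. For $i\in\bar N_B(\tau)$, we get $\mu'=\langle p,v_i\rangle\le\chi\mu'$. Hence $\mu'=0$ and $p=0$.

It follows that $0=\langle\vartheta,p\rangle=m(\vartheta)(q_W-q_B)$, so $q_W=q_B=1/2$. This contradicts (9). ∎

For fixed $L$, a Lipschitz function $h$ satisfies $|\delta h|\le Z$ on every window, for some constant $Z\ge1$. Put $\alpha=1/(2Z^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E\,\delta h\ge1\quad\Longrightarrow\quad\mathbb E\,e^{-\alpha\,\delta h}\le1-\alpha/2.\tag{10}$$
We write $X_0=\theta_0,X_1,X_2,\dots$ for the endpoints of consecutive windows.

**Lemma 9.** *Fix a large $L$, and let $h$ be Lipschitz. Suppose that $h(\theta)\ge h_0$ implies both $m(\theta)\ge L^2$ and $\mathbb E_\theta\,\delta h\ge1$. Then, whenever $h(\theta)\ge h_0$,*
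$$\mathbb P_\theta\big(h(\theta_t)\to\infty\big)\ge1-e^{-\alpha(h(\theta)-h_0)}.$$

*Proof.* Let $\zeta$ be the first $k$ with $h(X_k)<h_0$. By (10), $e^{-\alpha h(X_{k\wedge\zeta})}$ is a supermartingale. Hence $\mathbb P_\theta(\zeta<\infty)\le e^{-\alpha(h(\theta)-h_0)}$.

Also by (10), $\mathbb E_\theta[e^{-\alpha h(X_k)};\zeta>k]$ decays geometrically. Summing over $k$ shows that $h(X_k)\to\infty$ almost surely on $\{\zeta=\infty\}$. Windows have bounded diameter, so $h(\theta_t)\to\infty$ as well. ∎

## B Proofs of Section 3

**Proof of Proposition 1.** The vector $u=u_W$ represents $\sigma$, and $m(u)=1$. Let $h(\theta)=m(\theta)-\lambda\|\theta\|$ with $0<\lambda<1/\|u\|$.

If $h(\theta)>0$, then $x=\theta/m(\theta)$ satisfies the constraints defining $u$, and $\|x\|<1/\lambda$. The minimality of $u$ gives $\langle x-u,u\rangle\ge0$. Therefore
$$\|x-u\|^2\le\|x\|^2-\|u\|^2<\lambda^{-2}-\|u\|^2.$$
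Choose $\lambda$ close enough to $1/\|u\|$ that this forces $m_B(x)\ge1+\kappa$ for some fixed $\kappa\in(0,1)$. Then $h(\theta)\ge L^2/\kappa$ implies $m(\theta)\ge L^2$ and $(m_B-m)(\theta)\ge L^2$.

By Lemmas 8(i) and 9, for a large enough $N$ and every $\theta_0$ in the open set $\{h>N\}$, we have $m(\theta_t)\ge h(\theta_t)\to\infty$ with probability at least $1-\delta$. This set contains all large multiples of $u$. ∎

## C Proofs of Section 4

### C.1 Guarantee of Global Convergence

The proof of Theorem 2 uses three lemmas, which are proved in Appendix C.2.

**Lemma 10 (Pruning).** *If $\mathcal P$ is prunable, then almost surely $\pi_t(k|s)\to0$ for every $(s,k)\in\mathcal P$.*

**Lemma 11 (Approach).** *Let $\sigma$ be representable, and let $M_0,M\ge0$. There are $M_1<\infty$ and $p_0>0$ such that*
$$\mathbb P_\theta\big(m(\theta_t)\ge M\text{ for some }t\big)\ge p_0\qquad\text{whenever }m(\theta)\ge-M_0\text{ and }m_B(\theta)\ge M_1.$$

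**Lemma 12 (Escape).** *Under the hypotheses of Lemma 8(ii), there is $M>0$ such that*
$$\mathbb P_\theta\big(m(\theta_t)\ge0\text{ and }m_B(\theta_t)\le M\text{ for some }t\big)\ge\tfrac12\qquad\text{whenever }m(\theta)\ge M.$$

**Proof of Theorem 2.** We work on the almost-sure event of Lemma 10. Call a deterministic policy $\sigma$ *recurrent* on a sample path if
$$\limsup_{t\to\infty}\ \min_s\pi_t(\sigma(s)|s)>0.$$
Equivalently, $\limsup_tm(\theta_t)>-\infty$. A recurrent policy uses no pair of $\mathcal P$.

Every action of $\mathcal M_{\theta_t}$ has probability at least $1/K$ under $\pi_t$. For large $t$, this MDP therefore contains no pair of $\mathcal P$, and by Assumption 2 it contains a representable policy. There are finitely many deterministic policies, so some representable policy is recurrent.

Let $E_\sigma$ be the event that $\sigma$ maximizes $J$ among the recurrent representable policies. These events cover almost every path. Fix a $\sigma$ with $\mathbb P(E_\sigma)>0$, and work on $E_\sigma$.

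**Claim I:** *Along any sequence of times tending to infinity on which $m(\theta_t)$ is bounded below, $m_B(\theta_t)\to\infty$.*

Suppose not. Pass to a subsequence along which the margins in some set $I_0\subseteq I$ are bounded, all other margins tend to infinity, and $I_0$ meets $B$.

Let $\vartheta_t$ be the projection of $\theta_t$ onto the orthogonal complement of $\{v_l:l\in I_0\}$. Then $\theta_t-\vartheta_t$ is bounded along the subsequence. For large $t$, the MDP $\mathcal M_{\vartheta_t}$ thus consists exactly of the actions of $\sigma$ and the pairs in $I_0$.

All these actions have probabilities bounded below along the subsequence, so none belongs to $\mathcal P$. The optimal policy $\sigma'$ of this masked MDP is therefore recurrent, and it is representable by Assumption 2. Since $I_0$ meets $B$, identity (1) gives $J(\sigma')>J(\sigma)$. This contradicts the definition of $E_\sigma$.

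**Claim II:** *For every $M\ge0$, almost surely on $E_\sigma$, we have $m(\theta_t)\ge M$ infinitely often.*

By recurrence, there is an integer $M_0\ge0$ such that $m(\theta_t)\ge-M_0$ infinitely often. By Claim I, the path visits $\{m\ge-M_0,\ m_B\ge M_1\}$ infinitely often, for every $M_1$. Apply Lemma 11 and (F3) to each of the countably many values of $M_0$.

**Conclusion.** Suppose that $\sigma$ is suboptimal. It uses no pair of $\mathcal P$, so Assumption 3 holds at every $\theta$ representing it. By Claim II, Lemma 12 and (F3), the path visits $\{m\ge0,\ m_B\le M\}$ infinitely often. This contradicts Claim I.

Hence $\sigma=\sigma^\star$ and $B=\emptyset$. Lemmas 8(i) and 9, with $h=m$, give an $M$ such that $\mathbb P_\theta(m(\theta_t)\to\infty)\ge1/2$ whenever $m(\theta)\ge M$. By Claim II and (F2), $m(\theta_t)\to\infty$ almost surely. ∎

### C.2 Proofs of Lemmas

The first proof adapts the progress-versus-noise induction of Lin et al. (2025).

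**Proof of Lemma 10.** We show by induction along the list that, almost surely, each entry $(s,k)$ satisfies
$$\frac{\pi_t(k|s)}{\pi_t(\sigma^\star(s)|s)}\to0\qquad\text{or}\qquad\sum_t\pi_t(k|s)<\infty.\tag{11}$$
With $y$ as in Section 4.1, let
$$z_t=\langle y,\theta_t\rangle=\ln\frac{\pi_t(\sigma^\star(s)|s)}{\pi_t(k|s)}.$$
Let $\Gamma_t^+$ and $\Gamma_t^-$ be the sums of $\pi_t(a|s')\pi_t(b|s')$ over the favorable and adverse couples, respectively. By (P2) and the induction hypothesis, $\Gamma_t^-$ is at most $o(\Gamma_t^+)$ plus a summable sequence.

By compactness of the set of policies, the products defining favorable couples are bounded away from zero. Formula (4) and the pairwise formula for a variance now give
$$c\,\Gamma_t^+-C\Gamma_t^-\le\mathbb E_t[z_{t+1}-z_t]\le C(\Gamma_t^++\Gamma_t^-),\qquad\mathbb E_t(z_{t+1}-z_t)^2\le C(\Gamma_t^++\Gamma_t^-).$$

If $\sum_t\Gamma_t^+=\infty$, then by (F1) the cumulative noise in $z_t$ is $o(\sum_{j<t}\Gamma_j^+)$. The same holds for $\sum_{j<t}\Gamma_j^-$. Hence $z_t\to\infty$, which is the first alternative in (11).

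If $\sum_t\Gamma_t^+<\infty$, then also $\sum_t\Gamma_t^-<\infty$, and $z_t$ converges by (F1). By (P1), $\pi_t(\sigma^\star(s)|s)\pi_t(k|s)\le\Gamma_t^+\to0$. Therefore $\pi_t(k|s)\to0$.

The probabilities of earlier entries also vanish, so the actions $a$ in (P1) eventually have total probability at least $1/2$. From then on $\pi_t(k|s)\le2\Gamma_t^+$, which gives the second alternative. ∎

To prove Lemma 11 for large learning rates and rewards of either sign, we need a potential with no second-order error term. The next lemma is a potential-function form of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005).

**Lemma 13.** *Suppose $D>0$. There are constants $C_*,R_*>0$ and a function $\Psi$ satisfying $\|x\|^2\le\Psi(x)\le\|x\|^2+C_*$, with the following property. If $\xi=\sum_k\alpha_kw_k$ is a finite sum with $\alpha_k\ge0$, $w_k\in\mathcal V$ and $\|\xi\|\le\xi_{\max}$, then*
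$$\Psi(x+\xi)-\Psi(x)\le-2\sum_{k:\langle x,w_k\rangle\le-R_*}\alpha_k+2D\|x+\xi\|\sum_{k:\langle x,w_k\rangle>0}\alpha_k.$$

*Proof.* Let $U$ range over the finitely many subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Let $P_U$ be the orthogonal projection onto $U^\perp$. Let $c_0>0$ be the minimum of $\|P_Uv\|$ over all such $U$ and all $v\in\mathcal V\setminus U$. Define
$$C_0=0,\qquad r_j=1+D\big(\xi_{\max}+\sqrt{C_j}\big),\qquad C_{j+1}=C_j+(r_j/c_0)^2.$$
Put $C_*=C_d$, $R_*=r_d$ and
$$\Psi(x)=\max_U\big(\|P_Ux\|^2+C_{\dim U}\big).$$

Let $U$ attain the maximum at $x'=x+\xi$. Write $j=\dim U$ and $Y=P_Ux'$. Comparing $U$ with $\{0\}$ gives $\|x'-Y\|^2\le C_j$. Consequently,
$$|\langle Y,v\rangle-\langle x,v\rangle|\le r_j-1\qquad\text{for all }v\in\mathcal V.$$
For $v\in\mathcal V\setminus U$, comparing $U$ with $U+\mathbb Rv$ gives $\langle Y,v\rangle^2\ge c_0^2(C_{j+1}-C_j)=r_j^2$. For $v\in U$, we have $\langle Y,v\rangle=0$.

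It follows that $\langle x,v\rangle\le0$ implies $\langle Y,v\rangle\le0$, and that $\langle x,v\rangle\le-R_*$ implies $\langle Y,v\rangle\le-1$. In all cases, $\langle Y,v\rangle\le D\|x'\|$. The lemma now follows from
$$\Psi(x)\ge\|Y-P_U\xi\|^2+C_j\ge\Psi(x')-2\langle Y,\xi\rangle.\qquad∎$$

**Proof of Lemma 11.** Suppose the lemma fails. Then there are starting points $\theta^n$ with $m(\theta^n)\ge-M_0$ and $m_B(\theta^n)\to\infty$, from which the probability of reaching $\{m\ge M\}$ tends to zero. Along a subsequence, the margins are bounded on a set $I_0\subseteq W$ and tend to infinity on $I\setminus I_0$.

Let $w=u_I$. Fix $N\ge M+M_0+R_*$ so large that
$$D\big(N\|w\|+\sqrt{C_*}+\xi_{\max}\big)\,Ke^{M_0-N}\le\frac{e^{-M}}{2K}.\tag{12}$$
Write $x=\theta-\theta^n-Nw$, and define
$$\mathcal X_n=\{\theta:\ \Psi(x)\le\Psi(-Nw),\ m(\theta)<M\}.$$
For large $n$, this set contains $\theta^n$. On it, $\|x\|\le N\|w\|+\sqrt{C_*}$.

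Hence, uniformly on $\mathcal X_n$, the actions of $\sigma$ and the pairs in $I_0$ have probabilities bounded below independently of $n$. All other pairs have probability $o(1)$.

We also need control over the sign of $\hat Q_t$. Suppose $Q^\sigma(s,a)\ne0$. A rollout from $(s,a)$ under $\sigma$ has mean $Q^\sigma(s,a)$. So there are $q_0>0$ and $H_0<\infty$ such that, with positive probability, it has $H\le H_0$ and returns an estimate with the sign of $Q^\sigma(s,a)$ and magnitude at least $q_0$. On $\mathcal X_n$, the same outcome has probability bounded below under $\pi_\theta$, because each action of $\sigma$ does.

We now show that, for large $n$, one step from any $\theta\in\mathcal X_n$ decreases $\Psi(x)$ by a fixed amount with probability bounded below. Let $j$ attain $m(\theta)$, and let $s$ be its state. Then $j\in I_0$, and
$$\langle x,v_j\rangle\le M+M_0-N\le-R_*.$$

*Case A: $V^\sigma(s)>0$.* Consider the event $s_t=s$, $a_t=\sigma(s)$, $\hat Q_t\ge q_0$. On it,
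$$\xi_t=\eta\hat Q_t\sum_{b\ne\sigma(s)}\pi_\theta(b|s)\,v_{(s,b)}.$$
The pair $j$ has the smallest margin, which is below $M$. Its probability is therefore at least $e^{-M}/K$. A pair $l$ with $\langle x,v_l\rangle>0$ has $m_l(\theta)>N-M_0$, so its probability is at most $e^{M_0-N}$. By Lemma 13 and (12), $\Psi$ decreases by at least $\eta q_0e^{-M}/K$.

*Case B: $V^\sigma(s)\le0$.* Choose $l=(s,a)$ minimizing $\langle x,v_l\rangle$ among the pairs of $I_0$ at $s$. Then $\langle x,v_l\rangle\le-R_*$. Since $l\in W$, we also have $Q^\sigma(s,a)<0$. Consider the event $s_t=s$, $a_t=a$, $\hat Q_t\le-q_0$. On it,
$$\xi_t=\eta|\hat Q_t|\sum_b\pi_\theta(b|s)\big(\phi(s,b)-\phi(s,a)\big).$$
The terms are of three kinds.

- For $b=\sigma(s)$, the direction is $v_l$ and the weight is bounded below.
- For $(s,b)\in I_0$, the direction is $v_l-v_{(s,b)}$, whose inner product with $x$ is nonpositive.
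- The remaining terms have total weight $o(1)$.

For large $n$, Lemma 13 again gives a fixed decrease.

Since $\Psi\ge0$, a bounded number of consecutive decreases forces the chain to leave $\mathcal X_n$. It can then leave only through $\{m\ge M\}$. This happens with probability bounded below independently of $n$, a contradiction. ∎

**Proof of Lemma 12.** Fix $L$ large enough for Lemma 8(ii) and, if $W\ne\emptyset$, for Lemma 8(i) with $\lambda=0$. Let $Z\ge1$ bound $|\delta m|$ and $|\delta F|$, and put $\alpha=1/(2Z^2)$.

Consider a window started at $\theta$ with $m(\theta)\ge L^2$. If $(m_B-m)(\theta)\ge L^2$, then $W\ne\emptyset$, and (10) gives $\mathbb E\,\delta(e^{-\alpha m})\le0$. Otherwise $m(\theta)\ge F(\theta)-L^2$. In both cases,
$$\mathbb E\,\delta(e^{-\alpha m})\le e^{\alpha(Z+L^2)}e^{-\alpha F(\theta)}.$$
By Lemma 8(ii) and Jensen's inequality,
$$\mathbb E\,\delta(e^{-\alpha F})\ge(e^\alpha-1)e^{-\alpha F(\theta)}.$$
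Thus $\Phi=e^{-\alpha m}-C'e^{-\alpha F}$ satisfies $\mathbb E\,\delta\Phi\le0$, where $C'=e^{\alpha(Z+L^2)}/(e^\alpha-1)$.

Take $N\ge L^2$ and $M=N/(1-\chi)$. Start from $m(X_0)\ge M$. Since $F\ge(1-\chi)m_B\ge(1-\chi)m$, we have $F(X_0)\ge N$.

Let $\zeta$ be the first $k$ with $m(X_k)<L^2$ or $F(X_k)\le N$. Before $\zeta$, the function $F$ has drift at most $-1$, and up to $\zeta$ it stays at least $N-Z$. Hence $\zeta$ is almost surely finite. Optional stopping for the bounded supermartingale $\Phi(X_{k\wedge\zeta})$ gives
$$e^{-\alpha L^2}\,\mathbb P\big(m(X_\zeta)<L^2\big)\le\mathbb E\,e^{-\alpha m(X_\zeta)}\le e^{-\alpha N}+C'e^{-\alpha(N-Z)}.$$
For large $N$, this probability is at most $1/2$. On the complementary event, $m(X_\zeta)\ge0$ and $m_B(X_\zeta)\le F(X_\zeta)/(1-\chi)\le M$. ∎

### C.3 Proof of Proposition 3

**Assumption 2.** Fix $\theta$. Features are distinct within each state, so a small generic perturbation of $\theta$ represents a policy of $\mathcal M_\theta$. Let $\sigma$ be the best representable policy of $\mathcal M_\theta$.

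Take a sign-preserving vector $w$ for $\sigma$, and perturb it so that it gives distinct logits within each state. For small $\varepsilon>0$, the parameter $\theta+\varepsilon w$ represents a policy $\sigma'$ of $\mathcal M_\theta$. This policy selects a better pair wherever $\mathcal M_\theta$ offers one, and it agrees with $\sigma$ elsewhere.

If $\mathcal M_\theta$ contained a better pair, (1) would give $J(\sigma')>J(\sigma)$. Hence it contains none, and $\sigma$ is optimal in $\mathcal M_\theta$.

**Assumption 3.** Let $\theta$ represent a suboptimal $\sigma$, let $G=N_I(\theta)\cap W$ be nonempty, and let $i\in B$. Sign preservation gives $v_i\ne v_j$ for all $j\in G$.

(a) The policy $\sigma$ is constant on classes. Let $G_c$ be the set of actions that occur in $G$ within class $c$, and put $n_c=|G_c|$. By (2),
$$u_G=\sum_c\frac1{n_c+1}\sum_{a\in G_c}\big(e_{c,\sigma(c)}-e_{c,a}\big).$$
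If $i$ belongs to class $c$, its action is not in $G_c$. Hence $\langle u_G,v_i\rangle=n_c/(n_c+1)<1$.

(b) All $v_l$ lie on the arc $\{v:\|v\|=1,\ \langle\theta,v\rangle\ge m(\theta)\}$, which is shorter than a half circle. The vectors of $G$ are endpoints of this arc.

If two distinct endpoints occurred in $G$, then $v_i$ would be a nonnegative combination of them, contradicting sign preservation. So all vectors of $G$ equal one unit vector $v$. Then $u_G=v$, and $\langle v,v_i\rangle<1$.

(c) Only arm 2 has both a better and a worse competitor. For this arm, the required inequality is $\langle\phi_2-\phi_3,\phi_2-\phi_1\rangle<\|\phi_2-\phi_3\|^2$, which rearranges to the hypothesis. ∎

## D Proofs of Section 5

**Proof of Theorem 4.** A mask that contains $\sigma$ changes neither $A^\sigma$ nor the vectors $v_l$ of the remaining pairs. In particular, Assumption 1 holds under every mask. Masks with one action per state are trivial.

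*Sufficiency.* Fix a mask and a parameter $\theta$, and form $\mathcal M_\theta$ within that mask. Let $\sigma$ be its optimal policy, and let $G$ be the set of its other pairs. Then $G\subseteq W$.

For small $\varepsilon>0$, the parameter $\theta+\varepsilon u_G$ represents $\sigma$ in the masked MDP, where $u_\emptyset=0$. Thus Assumption 2 holds. Assumption 3 is part of (M), so Theorem 2 applies with $\mathcal P=\emptyset$.

*Necessity.* Fix $\sigma$ and a nonempty $G\subseteq W$. Keep only the actions of $\sigma$ and the pairs in $G$. Then $\sigma$ is the optimal policy of the masked MDP. Convergence to it requires a parameter whose margins on $G$ are all positive, so $u_G$ exists.

Suppose that $\langle u_G,v_i\rangle>1$ for some $i\in B$, and add $i$ to the mask. Now $\sigma$ is suboptimal, its worse pairs are $G$, and its only better pair is $i$. Proposition 1 contradicts almost-sure convergence to the optimum.

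*The null set.* The two forms of (M) can differ only if $\langle u_G,v_i\rangle=1$ for one of finitely many triples $(\sigma,G,i)$. The vector $u_G$ is nonzero and does not depend on the feature of the pair $i$. With all other features fixed, equality therefore confines that feature to a hyperplane. Fubini's theorem completes the proof. ∎

## E Proofs of Section 6

**Proof of Theorem 5.** If $\sigma^\star$ is not representable, the event is empty. Otherwise, take $\sigma=\sigma^\star$, so that $I=W$. Put $u=u^\star$ and $\Lambda_t=\sum_{k<t}g(\theta_k)$.

On the event of convergence, $g(\theta_t)\to0$. Lemma 6 gives $\Lambda_t\to\infty$ and
$$\eta\Delta_t=(1+o(1))\,g(\theta_t).\tag{13}$$
By (F1), $S_t=o(\Lambda_t)$. Also $\sum_{k<t}g(\theta_k)^2=o(\Lambda_t)$. The initial segments $(\theta_k)_{k\le t}$ are therefore almost surely admissible, with lengths $\Lambda_t$.

**The direction.** Let $y$ be any fluid limit of these segments. Since $\theta_0/\Lambda_t\to0$, we have $\mu(\tau)=m(y(\tau))$ and $\bar N_I(\tau)=N_I(y(\tau))$. By (7),
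$$m(y(1))\ge\|u\|^{-2}.$$
By (5) and the definition of $u$,
$$\langle y,y'\rangle=m(y)\le\|y\|/\|u\|\qquad\text{almost everywhere}.$$
As $y(0)=0$, this gives $\|y(1)\|\le1/\|u\|$.

Thus $\|u\|^2y(1)$ satisfies the constraints defining $u$ and has norm at most $\|u\|$. It must equal $u$. This holds for every subsequential limit, so
$$\theta_t/\Lambda_t\to u/\|u\|^2.\tag{14}$$

**The clock.** Since $m(u)=1$, (14) implies
$$\Lambda_{t+1}-\Lambda_t=g(\theta_t)=\exp\big(-(1+o(1))\Lambda_t/\|u\|^2\big).\tag{15}$$
For $\kappa>\|u\|^{-2}$, the increments of $e^{\kappa\Lambda_t}$ tend to infinity, so eventually $e^{\kappa\Lambda_t}\ge t$. For $0<\kappa<\|u\|^{-2}$, they tend to zero, so eventually $e^{\kappa\Lambda_t}\le t$. Hence $\Lambda_t/\ln t\to\|u\|^2$.

Substituting this limit into (14) gives $\theta_t/\ln t\to u$. Substituting it into (15) and using (13) gives $\Delta_t=t^{-1+o(1)}$. Finally, summing (13) gives $\eta\sum_{t<T}\Delta_t=(1+o(1))\|u\|^2\ln T$. ∎
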